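# Learning the Opponent's Model Hierarchy from Public Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In models of misspecified learning in games, a player usually knows her opponent's bias from the start or is wrong about it forever. We ask whether she can learn it when actions are hidden. Signals and priors about the state are normal, and she has a prior over countably many model hierarchies of finite depth. In a Cournot duopoly with linear demand and quadratic costs, the steady state reveals nothing about the rival's hierarchy. Yet a myopic firm learns every order of it on almost every path with a bounded average price. Such paths have probability one if misspecification is small or costs are sufficiently convex. In the latter case, we find the exact polynomial rate of learning, and show that separating two hierarchies which first differ at order $k$ takes a time at least doubly exponential in $k$. For general technologies affine in the state, hierarchies which survive at a regular limit satisfy a collinearity condition. In a team problem with interior limits, where the opponent regards his own view as common knowledge, at most one false view survives. For some priors, myopic play does keep one alive.

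**JEL Codes:** C73, D83, D90

**Keywords:** model misspecification, higher-order beliefs, learning, identification

## 1 Introduction

The effect of a bias in a game depends on whether the opponent is aware of it. Murooka and Yamamoto (2021), henceforth MY, make this point in a model where two players take hidden actions and learn an unknown state from a public signal. A biased player is described by a *model hierarchy*: his view of the environment, his view of the opponent's view, and so on. In three of MY's four leading cases, an unbiased player 1 is assumed to know this hierarchy. In the fourth, she is mistaken about it forever. We ask whether she could have learned it.

Steady-state reasoning suggests that she could not. The public signal settles around one number, which must account for both the state and the opponent's action. A low price may mean weak demand or an aggressive rival. In the linear Cournot model, moreover, beliefs of order two and higher have no effect on the steady state.

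This reasoning overlooks the fact that the opponent is also learning. Noise moves his belief, and hence his action, by an amount of order $t^{-1/2}$ around period $t$. These movements vanish, but they are not square-summable. They are driven by public signals, so player 1 can compute them for each candidate hierarchy and look for them in the data.

In Section 3, we show that this is enough to reveal the whole hierarchy in a Cournot duopoly with linear demand and quadratic costs. A myopic firm with a prior over countably many hierarchies learns the true one, and the true state, almost surely on the event that the average price stays bounded (Proposition 1). This event has probability one under small misspecification or sufficiently convex costs. With sufficiently convex costs we also determine the speed. The posterior on a false hierarchy is $t^{-I+o(1)}$ for an explicit $I>0$ (Proposition 2). A firm choosing between two hierarchies which first differ at order $k$ needs at least $\exp(c\,8^k)$ periods (Proposition 3).

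In Section 4, we let the hierarchies disagree about the marginal product of player 1's action. Her own adjustments can then cancel the opponent's movements in the data. But she has only one instrument, so the hierarchies which survive at a regular limit must be collinear in a precise sense, whatever strategy she uses (Proposition 4). We apply this to a team problem with interior limits and an opponent who thinks that his view is common knowledge. Every candidate bias fits the steady state, yet at most one false candidate survives (Corollary 1). The bound is tight: for suitable priors, myopic play keeps a false candidate alive, and player 1 takes a wrong action forever (Proposition 5).

Section 5 discusses earlier work. All proofs are in Appendix A.

## 2 Setup

In each period $t=1,2,\dots$, players 1 (she) and 2 (he) choose hidden real actions and then observe
$$y_t=Q(x_{1,t},x_{2,t},a,\theta^*)+\varepsilon_t .$$
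The noise terms are independent $N(0,1)$, $a$ is a fixed parameter, and $\theta^*$ is unknown. The function $Q$ is defined for all real actions, twice continuously differentiable, symmetric in the actions, and affine in $\theta$. Player $i$'s payoff $u(x_i,y)$ is affine in $y$. We replace MY's priors on a compact interval with normal priors.

**Player 2.** A *type* is a sequence $\tau=(A_1,A_2,\dots)$, with a normal prior on $\theta$ for each order. Player 2 is certain that the parameter is $A_1$, that player 1 thinks it is $A_2$, and so on. As in MY's Assumption 2, the sequence and the priors have period two from some order $\bar k$ on. This depth may vary without bound across types. MY's first-order, second-order, and double misspecification are the types $(A,a,A,a,\dots)$, $(a,A,a,A,\dots)$, and $(A,A,\dots)$.

Following MY, we represent a type by agents $k=1,\dots,\bar k+1$, where agent $\bar k+2$ is identified with agent $\bar k$. Agent 1 is player 2 himself. Agent $k$ believes in $A_k$ and thinks that his opponent is agent $k+1$. The agents are myopic and play a static equilibrium $\hat x(m)$, which is a fixed function of their posterior means $m=(m_k)$. Agent $k$ forecasts $\hat y_k(m)=Q(\hat x_k(m),\hat x_{k+1}(m),A_k,m_k)$. With $Q_{\theta,k}$ denoting the derivative at the same point, his precision and mean evolve as
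$$n_{k,t+1}=n_{k,t}+Q_{\theta,k}^2,\qquad m_{k,t+1}=m_{k,t}+\frac{Q_{\theta,k}}{n_{k,t+1}}\,(y_t-\hat y_{k,t}).\tag{1}$$
The action $x^\tau_{2,t}=\hat x_1(m_t)$ of each type is therefore a function of past signals.

**Player 1.** Player 1 knows $a$. She has a full-support prior $\pi$ on a countable set $\mathcal T$ of types, and a normal prior on $\theta^*$ given each type, with $E|\theta^*|<\infty$. Her strategy maps past signals to actions. Let $P$ be the resulting law, and $P^\tau$ the law given that the type is $\tau$.

Given $\tau$, her posterior mean $\theta^\tau_t$ is updated as in (1). Her prediction of $y_t$ is then normal, with mean $f^\tau_t=Q(x_{1,t},x^\tau_{2,t},a,\theta^\tau_t)$ and a standard deviation denoted by $\sigma^\tau_t$. Her posterior $\pi_t$ on $\mathcal T$ is a martingale, and converges almost surely to a probability distribution $\pi_\infty$.

**Definition 1.** A type $\tau$ *survives* if $\pi_\infty(\tau)>0$.

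The true type survives almost surely. Which other types survive depends on the following object. Gradients are row vectors throughout.

**Definition 2.** The *response function* of type $\tau$ at $m$ is the rational function
$$R_\tau(\lambda)=\nabla\hat x_1(m)\,\big(\lambda\operatorname{diag}(Q_{\theta,k})+\nabla\hat y(m)\big)^{-1}\mathbf 1 .$$

To interpret it, linearize (1) at a steady state. A disturbance $t^\lambda$ in the signal then induces the movement $R_\tau(\lambda)t^\lambda$ in player 2's action. Steady-state comparative statics use only $R_\tau(0)$.

## 3 Cournot Duopoly

Let $Q=\theta-b(x_1+x_2)$ and $u=x_iy-\frac\gamma2x_i^2$, where $\gamma>0$ and quantities are unrestricted. This is MY's demand function (8), with slope $b=1-a$. We write a type as a sequence of slopes $(B_1,B_2,\dots)$, and assume that $b$ and all $B_k$ lie in $(0,\bar B]$. All priors on $\theta$ equal $N(\mu,1/n)$, where $n\ge1$. Player 1 is myopic throughout this section.

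### 3.1 Cournot Duopoly: Characterization

Agent $k$'s first-order condition is
$$(2B_k+\gamma)\hat x_k+B_k\hat x_{k+1}=m_k,\quad\text{or equivalently,}\quad \hat y_k=(B_k+\gamma)\hat x_k.\tag{2}$$
This system is diagonally dominant, so it has a unique solution.

In a steady state with mean price $Y$, all forecasts equal $Y$. Hence $x_1=Y/(b+\gamma)$ and $x_2=Y/(B_1+\gamma)$, and the beliefs $B_2,B_3,\dots$ play no role. Any other type $\tau'$ produces the same $Y$ and $x_1$ at the state
$$\theta'=\theta^*+bY\Big(\frac1{B'_1+\gamma}-\frac1{B_1+\gamma}\Big).$$
So the steady state does not allow player 1 to exclude any type.

Let $\mathcal B$ be the event that the average price $\frac1t\sum_{s\le t}y_s$ is bounded in $t$.

**Proposition 1** (Learning the Whole Hierarchy)**.** *For every $\tau\in\mathcal T$, $P^\tau$-almost surely on $\mathcal B$, we have $\pi_t(\tau)\to1$, and player 1's belief about the state converges to the point mass on $\theta^*$. Moreover, $P^\tau(\mathcal B)=1$ in each of the following cases:*

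*(i) $\gamma\ge4\bar B$.*

*(ii) All slopes of all types are within $\delta$ of $b$, where $\delta>0$ depends only on $b$ and $\gamma$.*

To see why every order is revealed, let $R_k$ be the response of agent $k$'s action, so that $R_\tau=R_1$. From (2),
$$c_k(\lambda)R_k+B_k\lambda R_{k+1}=1,\qquad c_k(\lambda)=(2B_k+\gamma)\lambda+B_k+\gamma.\tag{3}$$
Agent $k$ thus reacts to agent $k+1$ with slope $-B_k\lambda/c_k(\lambda)$. For fast movements ($\lambda\to\infty$), this is the ordinary best-response slope. For permanent ones ($\lambda=0$), it is zero, because his belief about the state absorbs the change.

Suppose that $\tau$ and $\tau'$ first differ at order $k$. Then
$$R_\tau-R_{\tau'}=(R_k-R'_k)\prod_{j<k}\frac{-B_j\lambda}{c_j(\lambda)}=\pm\Delta\,\lambda^{k-1}+O(\lambda^k)\quad\text{as }\lambda\to0,\tag{4}$$
where
$$\Delta=\Big|\frac1{B_k+\gamma}-\frac1{B'_k+\gamma}\Big|\prod_{j<k}\frac{B_j}{B_j+\gamma}>0 .$$
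Successive Taylor coefficients of the response function therefore determine successive orders of the hierarchy. The proof shows that noise alone suffices to expose any difference between response functions.

### 3.2 Cournot Duopoly: Speed of Learning

Let $\beta=b/(2b+\gamma)$, and let
$$H_\tau(\lambda)=\frac{\lambda+1-\beta}{(\lambda+1)\big(1+(1-\beta)bR_\tau(\lambda)\big)}.$$
This is the response of the price to noise once both firms' reactions are included.

**Proposition 2** (Exact Rate)**.** *Suppose that $\gamma\ge4\bar B$, and that $\tau,\tau'\in\mathcal T$ first differ at order $k$. Then $P^\tau$-almost surely, $\pi_t(\tau')=t^{-I+o(1)}$, where*
$$I=\frac{b^2}{4\pi}\int_{-\infty}^{\infty}\Big|\big[(R_\tau-R_{\tau'})H_\tau\big]\big(-\tfrac12+i\omega\big)\Big|^2d\omega .$$
*Moreover, $\frac29b^2\Delta^2\le I\le32(\bar B/\gamma)^{2k}$.*

So each doubling of the sample supplies, on average, a fixed amount of evidence, and this amount is exponentially small in $k$. The next proposition gives a finite-time counterpart, for a firm which has only two candidates left.

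**Proposition 3** (Time to Learn Order $k$)**.** *Suppose that $\gamma\ge4\bar B$, and let $r=\sqrt2\,\bar B/\gamma$. There is $C$, depending only on $(b,\gamma,\bar B,\mu,n)$, such that if $\mathcal T=\{\tau,\tau'\}$ and the two types first differ at order $k$, then*
$$E\,|\pi_T(\tau)-\pi(\tau)|\le C\,r^k\sqrt{\log T}\qquad\text{for all }T\ge2 .$$

Since $r^2\le1/8$, moving the posterior by a given amount on average requires $T\ge\exp(c\,8^k)$, with $c>0$ independent of $k$.

**Remark 1.** These results do not cover priors with uncountable support, or paths on which the average price is unbounded. Also, as in MY, player 2 never doubts his own hierarchy.

## 4 General Technologies

### 4.1 General Technologies: Characterization

We return to the setup of Section 2 and let player 1 use any strategy. In particular, she may be patient.

**Definition 3.** Along a sample path, type $\tau$ has a *regular limit* if (i) $x_{1,t}$, $\theta^\tau_t$, and the means $m_t$ of its agents converge, (ii) $\hat x(\cdot)$ is continuously differentiable near the limit, and (iii) $Q_\theta\ne0$ at the limit, both for each of its agents and for player 1 given $\tau$.

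At a regular limit, let
$$q_\tau=Q_{x_1},\qquad \rho_\tau(\lambda)=Q_{x_2}R_\tau(\lambda),$$
where the derivatives are evaluated at the limit of $(x_{1,t},x^\tau_{2,t},a,\theta^\tau_t)$. Under hypothesis $\tau$, $q_\tau$ is player 1's marginal product, and $\rho_\tau$ is the effect of past signals on output through player 2.

**Proposition 4** (Collinearity)**.** *Fix any strategy of player 1. $P^\tau$-almost surely, if $\tau'$ and $\tau''$ survive and $\tau,\tau',\tau''$ have regular limits, then*
$$(q_\tau-q_{\tau'})(\rho_\tau-\rho_{\tau''})=(q_\tau-q_{\tau''})(\rho_\tau-\rho_{\tau'})\tag{5}$$
*as functions of $\lambda$.*

When $q_\tau\ne q_{\tau'}$, there is locally one action of player 1 at which the two hypotheses make the same forecast. For both to survive, she must track this action closely. A third hypothesis can survive only if the same tracking happens to conceal it too, which is what (5) says. When all marginal products coincide, as in Section 3, condition (5) has no content.

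### 4.2 General Technologies: Team Production

Let $Q=\theta(x_1+x_2+a)$ with $a>0$, which is the technology in MY's Section 4.4.3. Let $u=y-x_i^2/2$, and let actions lie in $[0,\bar x]$. Each type is doubly misspecified: $\tau=(A,A,\dots)$ with $A>0$, and all its agents share one prior. Different types have different values of $A$. Let $\bar\theta=2\bar x^2/(2\bar x+a)$. The restriction $0<\theta^*<\bar\theta$ keeps all types' limit actions interior.

**Corollary 1.** *Suppose that player 1's action converges almost surely, as it does if she is myopic. Then almost surely on $\{0<\theta^*<\bar\theta\}$, at most two types survive.*

Every type explains the limiting output perfectly, given a suitable state. Nevertheless, player 1 discards all false types but at most one. The next proposition shows that this exception cannot be removed.

**Proposition 5** (Two Types Can Survive)**.** *In the team problem, let player 1 be myopic, and fix any two values of $A$, for types $\tau$ and $\tau'$. For suitable priors of player 1 and of the two types, the following event has $P^\tau$-probability arbitrarily close to one: $0<\theta^*<\bar\theta$, both types survive, and $x_{1,t}$ converges to a limit different from the optimal action $\theta^*$.*

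Player 1 does not intend to track the uninformative action. When the two forecasts differ, her posterior on the types moves, and her effort moves with it. This adjustment is much faster than the opponent's learning, and it closes the gap before much evidence accumulates.

## 5 Related Literature

Esponda and Pouzo (2016) define steady states of misspecified learning, and Esponda, Pouzo, and Yamamoto (2021) describe the asymptotic dynamics. Model hierarchies and their representation by hypothetical agents are due to MY. Murooka and Yamamoto (2023, 2025) show that a small bias can destroy correct learning when players are mistaken about each other's views. In these papers, what a player thinks about the other's model is fixed. Jin (2026) shows that Bayesian updating selects among equally well-fitting parameters according to their local geometry. Our selection instead comes from the opponent's movements near the steady state.

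Kalai and Lehrer (1993) show that a Bayesian whose prior contains a grain of truth learns to predict play. This does not identify the opponent's type. Indeed, in our team problem all types yield the same limiting prediction. Lemma 1 below is a standard quantitative form of merging, in the tradition of Kabanov, Liptser, and Shiryaev (1977).

The closest antecedent of our identification argument is Christopeit and Massmann (2018, 2019). They show that an econometrician can consistently estimate a scalar model with decreasing-gain expectations, although the regressors become collinear. The idea that vanishing learning fluctuations carry identifying information appears there. We recover a belief hierarchy of arbitrary finite depth, and our learner is a player whose actions feed back into the data. The logarithmic law behind Proposition 2 is a linear case of the quadratic strong law for stochastic algorithms (Pelletier, 1998). We prove the version we need.

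Kaji, Kandori, and Yamamoto (2026) study a single Bayesian who learns a linear regression. They show that smooth decision rules satisfying a transversality condition prevent complete learning, and that concentrated priors sustain incorrect beliefs through a contracting feedback. Earlier examples of uninformative limits include McLennan (1984), Smith and Sørensen (2000), and Harrison, Keskin, and Zeevi (2012). Proposition 5 uses a contraction of the same kind, which here must also absorb the opponent's movements. Proposition 4 and Corollary 1 show how little such a trap can conceal when the opponent is learning.

Finally, Weinstein and Yildiz (2007) show that, under a stability condition, the effect of higher-order beliefs in a static game decays exponentially. In Proposition 3, a similar decay combines with logarithmic growth of information. Kneeland (2015) and Bergemann, Morris, and Takahashi (2017) identify higher-order objects by designing games. In Proposition 1, the game is fixed and the opponent's action is never observed.

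## A Proofs

Throughout, $\tau$ is the true type and statements hold $P^\tau$-almost surely. We write $\ell^2$ for the square-summable sequences, and
$$D^{\tau'}_t=f^\tau_t-f^{\tau'}_t,\qquad \bar D_t=\sum_{\tau'}\pi_t(\tau')D^{\tau'}_t .$$
The constant $C$ may change from line to line.

### A.1 Two Lemmas

**Lemma 1.** *(a) If $\tau'$ survives and $D^{\tau'}_t,\sigma^\tau_t,\sigma^{\tau'}_t$ are bounded in $t$, then $D^{\tau'}\in\ell^2$. (b) If these quantities are bounded uniformly in $t$ and $\tau'\in\mathcal T$, then $\bar D\in\ell^2$.*

*Proof.* Let $P'=P^{\tau'}$ in (a) and $P'=P$ in (b). Let $L_t$ be the likelihood ratio of $P'$ to $P^\tau$ for the signals before period $t$. It is proportional to $\pi_t(\tau')/\pi_t(\tau)$ in (a) and to $1/\pi_t(\tau)$ in (b), so its limit is positive on the relevant event.

Let $p_t$ and $p'_t$ be the two predictive densities, and let $\alpha_t=\int\sqrt{p_tp'_t}$. Then $\sqrt{L_t}/\prod_{s<t}\alpha_s$ is a nonnegative martingale for the signal filtration, so it is almost surely bounded. Hence $\prod\alpha_t>0$ and $\sum(1-\alpha_t)<\infty$. By the Cauchy–Schwarz inequality,
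$$\Big(\int(y-f^\tau_t)(p'_t-p_t)\Big)^2\le4(1-\alpha_t)\int(y-f^\tau_t)^2(p_t+p'_t).$$
The left side is $(D_t^{\tau'})^2$ in (a) and $\bar D_t^2$ in (b). The last integral is bounded by assumption. *Q.E.D.*

Let $\mathcal F_t$ be generated by $\theta^*,\varepsilon_1,\dots,\varepsilon_{t-1}$. The next lemma says that a quantity which responds to the signal cannot be square-summable.

**Lemma 2.** *Let $s_t$ be an $\mathcal F_t$-measurable vector. Let $g,h$ be vector-valued and $f,d$ real-valued $C^1$ functions on the whole space, and let $n\ge0$. Let $\mathcal E$ be an event on which*
$$s_{t+1}=s_t+\frac{g(s_t)+h(s_t)y_t+e_t}{n+t},\qquad y_t=f(s_t)+\varepsilon_t+e'_t,\qquad e,e'\in\ell^2 .$$
*Assume either that (a) $s_t$ converges on $\mathcal E$, or that (b) $g,f,d$ are affine and $h$ is constant. Let $G=\nabla g+f\nabla h$ and $\mathcal D(\lambda)=\nabla d\,(\lambda-G)^{-1}h$, evaluated at the limit in case (a).*

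*Then almost surely on $\mathcal E$, $\sum d(s_t)^2<\infty$ implies $\mathcal D\equiv0$. In case (a), $g+hf$ vanishes at the limit.*

*Proof.* Let $F=g+hf$. On $\mathcal E$,
$$s_{t+1}=s_t+\frac{F(s_t)+h(s_t)\varepsilon_t+e''_t}{n+t},\qquad e''\in\ell^2 .$$
In case (a), the series $\sum(h(s_t)\varepsilon_t+e''_t)/(n+t)$ converges. So $\sum F(s_t)/(n+t)$ converges, and $F$ vanishes at the limit.

Let $\Gamma=\nabla F=G+h\nabla f$. The rank-one inversion formula gives
$$\nabla d\,(\lambda-\Gamma)^{-1}h=\frac{\mathcal D(\lambda)}{1-\nabla f(\lambda-G)^{-1}h}.$$
So if $\mathcal D\not\equiv0$, the analytic function $K(z)=\nabla d\,e^{\Gamma\log z}h$ is not identically zero on any interval.

Suppose that $\mathcal E'=\mathcal E\cap\{\sum d(s_t)^2<\infty,\ \mathcal D\not\equiv0\}$ has positive probability. All orders of magnitude below are on $\mathcal E'$, as $T\to\infty$, uniformly over $T\le t\le2T$. Starting from $\bar s_T=s_T$ and $\zeta_T=0$, define
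$$\bar s_{t+1}=\bar s_t+\frac{F(\bar s_t)}{n+t},\qquad \zeta_{t+1}=\zeta_t+\frac{\nabla F(s_T)\zeta_t+h(s_T)\varepsilon_t}{n+t}.$$
Given $\mathcal F_T$, the path $\bar s$ is deterministic and $\zeta$ is Gaussian. By the Doob and Gronwall inequalities, $\zeta_t=O_P(T^{-1/2})$.

We claim that $s_t-\bar s_t-\zeta_t=o_P(T^{-1/2})$. This follows from Gronwall's inequality and three observations.

- We have $F(s_t)-F(\bar s_t)=(\nabla F(s_T)+o(1))(s_t-\bar s_t)$. This is exact in case (b). In case (a), both paths tend uniformly to the limit, because $F$ vanishes there. The same expansion holds for $d$.
- The partial sums from $T$ of $e''_t/(n+t)$ are $o(T^{-1/2})$, by the Cauchy–Schwarz inequality.
- The partial sums from $T$ of $(h(s_t)-h(s_T))\varepsilon_t/(n+t)$ are $o_P(T^{-1/2})$. To see this, stop when $|h(s_t)-h(s_T)|$ exceeds an arbitrarily small number, and use Doob's inequality.

Consequently,
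$$W_T=T^{-1/2}\sum_{t=T}^{2T-1}\big(d(\bar s_t)+\nabla d(s_T)\zeta_t\big)$$
differs by $o_P(1)$ from $T^{-1/2}\sum_{t=T}^{2T-1}d(s_t)$. The latter tends to zero by the Cauchy–Schwarz inequality. So $W_T\to0$ in probability on $\mathcal E'$.

On the other hand, given $\mathcal F_T$, $W_T$ is normal. By Riemann summation, its variance $V_T$ converges on $\mathcal E'$ to
$$V=\int_1^2\Big(\int_1^{2/v}K(z)\,dz\Big)^2dv>0 .$$
For all $\eta,v_0>0$, the event $\{|W_T|\le\eta,\ V_T\ge v_0\}$ has probability at most $\eta/\sqrt{v_0}$. Letting $T\to\infty$ and then $\eta\to0$ shows that $\mathcal E'\cap\{V>v_0\}$ is null for every $v_0>0$. This is a contradiction. *Q.E.D.*

### A.2 Proof of Proposition 1

**Step 1: The equations of motion.** For a sequence $v$, let $(\mathcal Cv)_t=\frac1{n+t-1}\sum_{s<t}v_s$, and let $\Xi=1-\mathcal C$. Let $\kappa_t=\frac n{n+t-1}$, which is $\Xi$ applied to the constant sequence 1. Let $\bar y=\mu\kappa+\mathcal Cy$, so that $\mathcal B$ is the event that $\bar y$ is bounded.

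Bayes' rule gives $m_k=\bar y+B_k\mathcal C(\hat x_k+\hat x_{k+1})$. So (2) becomes
$$(B_k+\gamma)\hat x_k+B_k\Xi(\hat x_k+\hat x_{k+1})=\bar y.\tag{6}$$
Equivalently, $\hat x_k=\mathcal U_k\bar y-\mathcal S_k\hat x_{k+1}$, where
$$\mathcal U_k=(2B_k+\gamma-B_k\mathcal C)^{-1},\qquad\mathcal S_k=B_k\,\mathcal U_k\Xi .$$
These operators commute. They are lower triangular, so norm bounds can be applied on any finite horizon.

In the supremum norm, $\|\mathcal C\|\le1$ and $\|\mathcal U_k\|\le1/\gamma$. With $\beta_k=B_k/(2B_k+\gamma)$,
$$\mathcal S_k=\beta_k\big[1-(1-\beta_k)\mathcal C(1-\beta_k\mathcal C)^{-1}\big],\quad\text{so}\quad\|\mathcal S_k\|\le2\beta_k\le\frac{2\bar B}{2\bar B+\gamma}<1 .$$
Hence, for every type, $x^\tau_2=\mathcal R_\tau\bar y$, where
$$\mathcal R_\tau=\sum_{k\ge1}(-1)^{k-1}\mathcal S_1\cdots\mathcal S_{k-1}\mathcal U_k,\qquad\|\mathcal R_\tau\|\le\bar R:=\frac{2\bar B+\gamma}{\gamma^2}.\tag{7}$$

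Player 1's forecasts are $f^{\tau'}=\bar y-b\,\Xi(x_1+x^{\tau'}_2)$. Therefore
$$D^{\tau'}=b\,\Xi(x^{\tau'}_2-x^\tau_2),\qquad\|D^{\tau'}\|\le2b\|\mathcal R_{\tau'}-\mathcal R_\tau\|\,\|\bar y\|\le4b\bar R\|\bar y\|.\tag{8}$$
Her myopic action is $x_1=(\theta^\tau-bx^\tau_2-\bar D)/(2b+\gamma)$. So
$$y=\theta^*+\varepsilon-\beta\theta^\tau-(1-\beta)bx^\tau_2+\beta\bar D,\qquad\theta^\tau=\theta^*+(\mu-\theta^*)\kappa+\mathcal C\varepsilon.\tag{9}$$
In particular, $\theta^\tau_t\to\theta^*$.

**Step 2: No false type survives on $\mathcal B$.** On $\mathcal B$, (8) and Lemma 1(b) give $\bar D\in\ell^2$. Fix $\tau'\ne\tau$. Let $s_t$ consist of $\theta^*$, $\theta^\tau_t$, the means of the agents of both types, and $w_t=(\mathcal C(x^{\tau'}_2-x^\tau_2))_t$. The last two equations needed to describe its motion are
$$w_{t+1}=w_t+\frac{x^{\tau'}_{2,t}-x^\tau_{2,t}-w_t}{n+t},\qquad \theta^\tau_{t+1}=\theta^\tau_t+\frac{y_t-(1-\beta)(\theta^\tau_t-bx^\tau_{2,t})-\beta\bar D_t}{n+t}.$$
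Together with (1) and (9), these put us in case (b) of Lemma 2, with $d(s_t)=D^{\tau'}_t=b(x^{\tau'}_{2,t}-x^\tau_{2,t}-w_t)$. Here
$$\mathcal D(\lambda)=\frac{b\lambda}{\lambda+1}\big(R_{\tau'}(\lambda)-R_\tau(\lambda)\big),$$
which is not identically zero by (4). So $D^{\tau'}\notin\ell^2$, and by Lemma 1(a), $\tau'$ does not survive.

As $\mathcal T$ is countable, $\pi_\infty(\tau)=1$. The posterior on the state given $\tau$ is $N(\theta^\tau_t,\frac1{n+t-1})$, which converges to the point mass on $\theta^*$.

**Step 3: The probability of $\mathcal B$.** Applying $\mathcal C$ to (9) gives
$$\big(1+(1-\beta)b\,\mathcal C\mathcal R_\tau\big)\bar y=z+\beta\,\mathcal C\bar D,\tag{10}$$
where $z=\mu\kappa+\mathcal C(\theta^*+\varepsilon-\beta\theta^\tau)$ is almost surely bounded. Take supremum norms over $t\le T$.

In case (i), $b\bar R\le3/8$ and $\beta\le1/6$. By (8) and (10),
$$\|\bar y\|\le\|z\|+(1+3\beta)b\bar R\|\bar y\|\le\|z\|+\tfrac9{16}\|\bar y\| .$$

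In case (ii), let $\mathcal R_0=(3b+\gamma-2b\,\mathcal C)^{-1}$, which is the operator of the type $(b,b,\dots)$. Then
$$1+(1-\beta)b\,\mathcal C\mathcal R_0=\big(3b+\gamma-(1+\beta)b\,\mathcal C\big)\mathcal R_0$$
has a bounded inverse. The series (7) converges geometrically and its factors are Lipschitz in the slopes. So $\|\mathcal R_{\tau'}-\mathcal R_0\|\le C\delta$ for all types. By (8) and (10), $\|\bar y\|\le C\|z\|+C\delta\|\bar y\|$, and we take $\delta$ so small that $C\delta<1$.

In both cases, $\|\bar y\|$ is bounded uniformly in $T$. *Q.E.D.*

### A.3 Proof of Proposition 2

**Step 1: Bounds on $I$.** Let $\operatorname{Re}\lambda\ge-\frac12$. Since $c_j=(2B_j+\gamma)(\lambda+\frac12)+\frac\gamma2$,
$$|c_j|^2\ge\gamma^2\big(|\lambda+\tfrac12|^2+\tfrac14\big)\ge\gamma^2\max\{|\lambda|,\tfrac12\}^2 .$$
Hence $|B_j\lambda/c_j|\le\bar B/\gamma\le\frac14$. So system (3) is nonsingular, and
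$$|R_j|\le\frac4{3\gamma\max\{|\lambda|,\frac12\}},\qquad|(1-\beta)bR_\tau|\le\frac23.\tag{11}$$
On the line $\operatorname{Re}\lambda=-\frac12$, we have $|H_\tau|\le3$ and $\int|\lambda|^{-2}d\omega=2\pi$. With (4), this gives $I\le32(\bar B/\gamma)^{2k}$.

For the lower bound, let $\Psi=b(R_\tau-R_{\tau'})H_\tau\cdot\big(\frac{\lambda+1}\lambda\big)^{k-1}$. The last factor has modulus one on the line. By (4) and (11), $\Psi$ is rational, vanishes at infinity, and has no pole with $\operatorname{Re}\lambda\ge-\frac12$. Write $\Psi(\lambda)=\int_0^\infty\psi(z)e^{-\lambda z}dz$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$2I=\int_0^\infty\psi(z)^2e^z\,dz\ge\Psi(0)^2=b^2\Delta^2H_\tau(0)^2 .$$
Finally, $H_\tau(0)\ge\frac{5/6}{5/4}=\frac23$.

**Step 2: Growth of $\sum D_t^2$.** Write $D=D^{\tau'}$ and fix $\theta^*$. Consider the affine system in Step 2 of Section A.2, without the coordinate $\theta^*$, and substitute (9) for $y$. Its matrix $\Gamma$ is block triangular, with blocks for $\theta^\tau$, the agents of $\tau$, the agents of $\tau'$, and $w$.

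An eigenvalue of $\Gamma$ is therefore $-1$, or a point where (3) is singular for one of the two types, or a zero of $1+(1-\beta)bR_\tau$. By Step 1, all eigenvalues have real part below $-\frac12-\eta$ for some $\eta>0$. So the matrices $\Phi(t,j)=\prod_{i=j}^{t-1}(1+\frac\Gamma{n+i})$ satisfy $\|\Phi(t,j)\|\le C(j/t)^{1/2+\eta}$.

At the rest point of the system, $d=0$. Solving the recursion, $D_t$ equals
$$Z_t=\sum_{j<t}\nabla d\,\Phi(t,j+1)h\,\frac{\varepsilon_j}{n+j}$$
plus a term bounded by $Ct^{-1/2-\eta}\big(1+\sum_{j<t}j^{\eta-1/2}|\bar D_j|\big)$. Since $\bar D\in\ell^2$, this term is in $\ell^2$ by the weighted Hardy inequality.

From (9), the response of $D$ to noise is
$$\nabla d\,(\lambda-\Gamma)^{-1}h=\frac{b\lambda}{\lambda+1}(R_{\tau'}-R_\tau)H_\tau .$$
Dominated convergence and Plancherel's theorem then give $tE[Z_t^2]\to\int_1^\infty K(z)^2dz=2I$, with $K$ as in Lemma 2.

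Also, $|E[Z_jZ_t]|\le Cj^{-1}(j/t)^{1/2+\eta}$ for $j\le t$. As $Z$ is Gaussian, the variance of $\sum_{t\le T}Z_t^2$ is at most $C\log T$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $T_j=\lceil e^{j^2}\rceil$, and use monotonicity between these dates. This yields $\sum_{t\le T}D_t^2\sim2I\log T$ almost surely.

**Step 3: The posterior.** All types have the predictive variance $\sigma_t^2=1+\frac1{n+t-1}$. Given past signals, $\nu_t=(y_t-f^\tau_t)/\sigma_t$ is standard normal under $P^\tau$. The increment of $\log\frac{\pi_t(\tau')}{\pi_t(\tau)}$ is
$$-\frac{D_t\nu_t}{\sigma_t}-\frac{D_t^2}{2\sigma_t^2}.$$
By the martingale strong law and Step 2, the sum of these increments is $-(I+o(1))\log t$. The result follows because $\pi_t(\tau)\to1$. *Q.E.D.*

### A.4 Proof of Proposition 3

Let $\|v\|^2=E^\tau\sum_{t\le T}v_t^2$ and $D=D^{\tau'}$. With two types, $|\bar D|\le|D|$. So all variables are bounded by linear functions of $|\theta^*|,|\varepsilon_1|,\dots,|\varepsilon_T|$, and all norms below are finite.

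Hardy's inequality gives $\|\mathcal C\|\le2$, so $\|\mathcal U_j\|\le1/\gamma$. By induction on $T$,
$$\sum_{t\le T}\frac{(\Xi v)_t^2}{\sigma_t^2}=\sum_{t\le T}v_t^2-\frac{\big(\sum_{t\le T}v_t\big)^2}{n+T}.$$
Since $\sigma_t^2\le2$, we obtain $\|\Xi\|\le\sqrt2$ and $\|\mathcal S_j\|\le r$.

Let $Y$ be the steady-state price, which solves $Y=(1-\beta)(\theta^*-\frac{bY}{B_1+\gamma})$. For either type, let $\tilde x_j=\hat x_j-Y/(B_j+\gamma)$. These deviations satisfy (6), with right side $\bar y-Y$ plus a term bounded by $2|Y|\kappa$. As $\kappa\in\ell^2$,
$$\|\tilde x_j\|\le\frac{\|\bar y-Y\|+C}{\gamma(1-r)}.\tag{12}$$

Next, $\bar y-Y=(\mu-Y)\kappa+\mathcal C(y-Y)$ and $\|\mathcal C\varepsilon\|^2\le1+\log T$. So (9) gives
$$\|\bar y-Y\|\le C\sqrt{\log T}+2b\|\tilde x_1\|+\|D\|,$$
where $\tilde x_1$ refers to the true type. Since $\frac{2b}{\gamma(1-r)}<\frac45$, (12) implies $\|\bar y-Y\|\le C(\sqrt{\log T}+\|D\|)$.

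The two types agree below order $k$, so (6) and (8) give
$$D=\pm b\,\mathcal S_1\cdots\mathcal S_{k-1}\,\Xi(\hat x'_k-\hat x_k).$$
For each type, $\|\Xi\hat x_k\|\le\sqrt2\|\tilde x_k\|+C$. Hence $\|D\|\le C_1r^k(\sqrt{\log T}+\|D\|)$ for some $C_1$ depending only on the stated parameters.

If $C_1r^k>\frac12$, the proposition holds trivially for large $C$. Otherwise, $\|D\|\le2C_1r^k\sqrt{\log T}$. The Kullback–Leibler divergence between the laws of the signals before $T$ under $\tau$ and $\tau'$ is at most $\|D\|^2/2$. Finally, $E|\pi_T(\tau)-\pi(\tau)|$ equals $2\pi(\tau)\pi(\tau')$ times their total variation distance. Pinsker's inequality completes the proof. *Q.E.D.*

### A.5 Proof of Proposition 4

Label $\tau,\tau',\tau''$ as $j=0,1,2$, and work on the event in the statement. If $q_0=q_1=q_2$, there is nothing to prove. By symmetry, assume $q_0\ne q_1$.

Let $s_t$ consist of $\theta^*$ and of all posterior means and precisions, the latter divided by $t$. These are taken for every agent of the three types, and for player 1 given each type. Then $s_t$ converges, and each normalized precision $J_t$ tends to the corresponding $Q_\theta^2>0$. By (1), each pair of a mean and a normalized precision satisfies
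$$J_{t+1}=J_t+\frac{Q_\theta^2-J_t}{t+1},\qquad m_{t+1}=m_t+\frac{(Q_\theta/J_t)(y_t-\hat y_t)+O\big((1+|y_t|)/t\big)}{t+1},$$
where $\hat y_t$ is the corresponding forecast. The error term is in $\ell^2$.

Write player 1's forecast under $j$ as $f^j(x_1,s)$. By Lemma 1(a), $f^0-f^1$ and $f^0-f^2$ are in $\ell^2$ along the path. Since $q_0\ne q_1$, the implicit function theorem gives a $C^1$ function $X$ such that, near the limit,
$$f^0(X(s),s)=f^1(X(s),s),\qquad|x_1-X(s)|\le C|f^0(x_1,s)-f^1(x_1,s)| .$$
Countably many such neighborhoods cover all possible limits, so we may fix one. After shrinking it, extend all functions to $C^1$ functions on the whole space. This affects only finitely many periods on each path under consideration.

Now $\xi_t=x_{1,t}-X(s_t)$ is $\mathcal F_t$-measurable and square-summable. Hence $\xi_t\varepsilon_t$ is also square-summable, almost surely on our event. Replacing $x_{1,t}$ with $X(s_t)$ therefore creates only $\ell^2$ errors. So Lemma 2(a) applies, with
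$$f(s)=Q(X(s),x^\tau_2,a,\theta^*),\qquad d(s)=(f^0-f^2)(X(s),s).$$
We conclude that all forecast errors vanish at the limit, and that $\mathcal D\equiv0$.

It remains to compute $\mathcal D$. The *response* of a function $\phi(s)$ is $\nabla\phi\,(\lambda-G)^{-1}h$. Because forecast errors vanish, changes in the gains $Q_\theta/J$ drop out of the linearized equations for the means. So the response of type $j$'s action is its response function from Definition 2.

Let $\chi$, $\vartheta_j$, and $\varphi_j$ be the responses of $X$, of player 1's mean under $j$, and of $f^j(X(s),s)$. Then
$$\lambda Q_\theta\vartheta_j=1-\varphi_j,\qquad\varphi_j=q_j\chi+\rho_j+Q_\theta\vartheta_j,$$
so that
$$\varphi_j=\frac{1+\lambda(q_j\chi+\rho_j)}{1+\lambda}.$$
The definition of $X$ gives $\varphi_0=\varphi_1$, and $\mathcal D\equiv0$ gives $\varphi_0=\varphi_2$. Thus $q_j\chi+\rho_j$ does not depend on $j$. Eliminating $\chi$ yields (5). *Q.E.D.*

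### A.6 Proof of Corollary 1

Let $[m]$ be the projection of $m$ on $[0,\bar x]$. A myopic agent with posterior mean $m$ plays $[m]$. In particular, a myopic player 1's action converges, by the martingale convergence theorem.

All agents of type $A$ have the same mean, which satisfies
$$m_{t+1}=m_t+\alpha_t\big(y_t-m_t(2[m_t]+A)\big).$$
Here $\alpha_t$ is $\mathcal F_t$-measurable and lies between two positive multiples of $1/t$. So $\sum\alpha_t\varepsilon_t$ converges.

For the true type, the drift is $\phi(m_t)+o(1)$, where
$$\phi(m)=\theta^*(x_{1,\infty}+[m]+a)-m(2[m]+A).$$
When $0<\theta^*<\bar\theta$, this Lipschitz function is positive for $m\le0$, concave on $[0,\bar x]$, and negative for $m\ge\bar x$. So it has a single zero, which is interior, and $|\phi|$ is bounded away from zero outside any neighborhood of it.

Add the tail $\sum_{s\ge t}\alpha_s\varepsilon_s$ to $m_t$. The resulting sequence has increments $\alpha_t(\phi+o(1))$. Outside any neighborhood of the zero, it eventually moves toward the zero at a nonsummable speed, and it cannot jump over that neighborhood. So $m_t$ converges to the zero, and the mean output converges to some $Y\in(0,2\bar x^2)$.

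The same argument, with $\phi(m)=Y-m(2[m]+A)$, applies to every type. Its mean converges to the root $m_A\in(0,\bar x)$ of $m(2m+A)=Y$. Player 1's mean given this type converges to $\theta_A=Y/(x_{1,\infty}+m_A+a)$. So all types have regular limits, with
$$q_A=\theta_A,\qquad\rho_A(\lambda)=\frac{\theta_Am_A/Y}{\lambda+1+2m_A^2/Y}.$$
Different types have different $m_A$, and hence different $q_A$ and different poles. For three distinct types, the pole of $\rho_{\tau''}$ appears on the left side of (5) but not on the right. So the true type and two others cannot all survive. *Q.E.D.*

### A.7 Proof of Proposition 5

In this proof, the subscript $j=1,2$ refers to the two types, with parameters $A_j$, and type 1 is true. Let $N=N_1+t-1$, where $N_1$ is large. Let type $j$ have mean $m_j$ and precision $NJ_j$. Let player 1, given $j$, have mean $\theta_j$ and precision $NL_j$. Write $s=(m_j,J_j,\theta_j,L_j)_{j=1,2}$. Let $p$ be her posterior on type 1, and $l=\log\frac p{1-p}$.

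Where actions are interior, her action is $x=p\theta_1+(1-p)\theta_2$. Let $Z_j=2m_j+A_j$ and $S_j=x+m_j+a$. Her forecasts are $f_j=\theta_jS_j$, with variances $\sigma_j^2=1+S_j^2/(NL_j)$. Under $P^\tau$, $y=f_1+\sigma_1\nu$, where $\nu$ is standard normal given past signals. Conditional expectations below are taken given past signals, and the superscript $+$ denotes the next period.

**Step 1: A rest point.** Fix $Y>0$ with $Y/a<\bar\theta$ and $Y/A_j<\bar x$. Let $m_j>0$ solve $m_jZ_j=Y$, so that $m_1\ne m_2$. Given $p^\circ\in(0,1)$, there is a unique $x>0$ with $x=p^\circ Y/S_1+(1-p^\circ)Y/S_2$. Set $\theta_j=Y/S_j$, $J_j=Z_j^2$, and $L_j=S_j^2$, and call this point $s^\circ$. There, $\theta_1\ne\theta_2$, and both lie in $(0,\bar\theta)$.

Near $s^\circ$, the forecast gap is $D=f_1-f_2=(\theta_1-\theta_2)^2(p-p^*(s))$, for a smooth function $p^*$ with $p^*(s^\circ)=p^\circ$. Let $l^*=\log\frac{p^*}{1-p^*}$ and $w=l-l^*(s)$. Then
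$$D=c(s)w+O(w^2),\qquad c=(\theta_1-\theta_2)^2p^*(1-p^*)>0 .$$
When $w=0$, both forecasts equal $F(s)=(m_2-m_1)/(\theta_2^{-1}-\theta_1^{-1})$. Define
$$e(s)=\big(F-m_jZ_j,\ \ Z_j^2-J_j,\ \ (F/\theta_j)^2-L_j\big)_{j=1,2},$$
which vanishes at $s^\circ$. By (1), near $s^\circ$ and for bounded $w$,
$$s^+-s=\frac{g(s)+h(s)\nu}N+O\Big(\frac{(|w|+N^{-1})(1+|\nu|)}N\Big).\tag{13}$$
Here $h$ is smooth. The components of $g$ for $m_j,J_j,\theta_j,L_j$ are, respectively,
$$Z_j(F-m_jZ_j)/J_j,\qquad Z_j^2-J_j,\qquad0,\qquad(F/\theta_j)^2-L_j .$$

Thus $g$ is linear in $e$, and $\nabla e\,g=\Gamma(s)e$ for a smooth matrix $\Gamma$. At $s^\circ$, this matrix is block triangular. Its block for the four precision gaps is minus the identity. Its block for the two forecast errors is
$$\begin{pmatrix}-d_1-\frac{m_1}{m_2-m_1}&\frac{m_2}{m_2-m_1}\\[2pt]-\frac{m_1}{m_2-m_1}&-d_2+\frac{m_2}{m_2-m_1}\end{pmatrix},\qquad d_j=1+\frac{2m_j^2}Y .$$
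The trace is $1-d_1-d_2<0$, and the determinant is $d_1d_2-1+2m_1m_2/Y>0$. So the eigenvalues of $\Gamma(s^\circ)$ have negative real parts, and they do not depend on $p^\circ$.

**Step 2: Choice of constants.** Choose $\eta\in(0,\frac14)$ such that these real parts are below $-2\eta$, and choose $\alpha\in(\frac1{1+\eta},1)$. As $c\to0$,
$$E|1+c\nu|^\alpha=1-\tfrac12\alpha(1-\alpha)c^2+o(c^2).$$
Since $0<c(s^\circ)\le\bar x^2p^\circ$, we can fix $p^\circ$ so small that $E|1+c(s^\circ)\nu|^\alpha<1$. Then choose a positive definite $M$ with $M\Gamma+\Gamma^\top M\le-3\eta M$ near $s^\circ$.

Define
$$v=w-\frac{\nabla l^*(s)h(s)}{c(s)N}.$$
Extend $e$, $l^*$, and $\nabla l^*h/c$ from a neighborhood of $s^\circ$ to bounded functions with bounded first and second derivatives. Taylor's formula then applies for every value of $\nu$.

**Step 3: One-period estimates.** Suppose that $|s-s^\circ|\le\delta$ and $|v|\le\delta$, where $\delta<1$ is small. Since $\sigma_1^2-\sigma_2^2=O((|e|+|w|)/N)$, Bayes' rule gives
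$$l^+-l=-\frac{\nu^2}2+\frac{(D+\sigma_1\nu)^2}{2\sigma_2^2}-\log\frac{\sigma_1}{\sigma_2}=cw\nu+O\Big(\Big(w^2+\frac{|w|+|e|}N\Big)(1+\nu^2)\Big).$$
By (13), the leading random term in $l^*(s^+)-l^*(s)$ is $\nabla l^*h\,\nu/N$. The shift in the definition of $v$ absorbs this term, so
$$v^+=(1+c\nu)v+O\Big(\Big(v^2+\frac{|v|+|e|}N+\frac1{N^2}\Big)(1+\nu^2)\Big).$$
The function $|\cdot|^\alpha$ is subadditive. So for small $\delta$ and large $N_1$, there is $\varrho<1$ such that
$$E|v^+|^\alpha\le\varrho|v|^\alpha+CN^{-\alpha}|e|^\alpha+CN^{-2\alpha}.\tag{14}$$

Also, (13) gives
$$e^+=e+\frac{\Gamma e+\nabla e\,h\,\nu}N+O\Big(\frac{(|w|+N^{-1})(1+\nu^2)}N\Big).$$
Use Young's inequality for the cross term, together with $w^2\le2|v|^\alpha+CN^{-2}$. This yields
$$E[(e^+)^\top Me^+]\le\Big(1-\frac{2\eta}N\Big)e^\top Me+\frac{C|v|^\alpha}N+\frac C{N^2}.\tag{15}$$
From now on $\delta$ is fixed, and no constant depends on $N_1$.

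**Step 4: The process stays near the rest point.** Choose the priors so that $s_1=s^\circ$ and $v_1=0$. Let $t^*$ be the first period in which $|s_t-s^\circ|>\delta$ or $|v_t|>\delta$. Define the unconditional expectations
$$V_t=E^\tau[|v_t|^\alpha;\,t\le t^*],\qquad W_t=E^\tau[e_t^\top Me_t;\,t\le t^*].$$
Then $V_1=W_1=0$. By (14), (15), and Jensen's inequality,
$$V_{t+1}\le\varrho V_t+CN^{-\alpha}W_t^{\alpha/2}+CN^{-2\alpha},\qquad W_{t+1}\le\Big(1-\frac{2\eta}N\Big)W_t+\frac{CV_t}N+\frac C{N^2}.$$

Since $e$ is bounded, the first inequality gives $V_t\le CN^{-\alpha}$. Since $\alpha>2\eta$, the second then gives $W_t\le CN^{-2\eta}$. Returning to the first, $V_t\le CN^{-\alpha(1+\eta)}$. Because $\alpha(1+\eta)>1$, the probability of an exit through $v$ is at most $\delta^{-\alpha}\sum_tV_t$, which tends to zero as $N_1\to\infty$.

By (13), the stopped process $s_t-s^\circ$ is the sum of two terms. One is a martingale with variance at most $C/N_1$. The other has expected total variation at most $C\sum_tN^{-1-\eta}$. By the Doob and Markov inequalities, the probability of an exit through $s$ also tends to zero. So $P^\tau(t^*=\infty)\to1$ as $N_1\to\infty$.

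On $\{t^*=\infty\}$, the log odds $l_t$ are bounded, so both types survive. Player 1's mean given the true type converges to $\theta^*$, because its precision diverges. So $\theta^*\in(0,\bar\theta)$, provided that $\delta$ was chosen small enough. Her action converges, and $|x-\theta_1|=(1-p)|\theta_1-\theta_2|$ stays bounded away from zero. Hence its limit differs from $\theta^*$. *Q.E.D.*
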